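# A Short Proof of the Preservation of Structural Properties for Decisions Truncated by Independent Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncating a decision by a random capacity or demand can make a convex cost nonconvex in expectation. Chen, Gao, and Pang (2018) showed that minimization nevertheless preserves convexity in real variables, and submodularity and $L^\natural$-convexity in real or integer variables. Their theorem assumes independent truncating variables, a cost that is convex in each truncated coordinate, and constraints compatible with the truncation. We give a short, self-contained proof. It converts any feasible solution of their relaxed problem into a decision by selecting one of that solution's own values. It needs no minimizers, penalty functions, or preservation theorems on function spaces, and it weakens their lower semicontinuity and coercivity assumptions to measurability and a lower bound. Under their original hypotheses, the same lemma gives a short proof that optimal decisions are monotone on the states of finite optimal cost.

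## 1. Introduction

A buyer who orders $u$ units from a supplier with random capacity $\Xi$ receives $u\wedge\Xi=\min\{u,\Xi\}$ units. The same expression gives the sales of an airline that sets a booking limit before demand is known. With several such decisions and a state $(x,z)$, the problem is

$$
g(x,z)=\inf_{u:\,(x,z,u)\in\mathcal A}E\big[f\big(x,\,u\,\Diamond\,(z+\Xi)\big)\big], \tag{1}
$$

where $\Diamond$ takes the minimum in the first $k$ coordinates and the maximum in the others. In a dynamic program, $g$ enters the cost of the preceding period, so one needs $g$ to inherit the structure of $f$. The usual arguments do not apply, because the objective in (1) can be nonconvex in $u$ even for convex $f$.

The main theorem of Chen, Gao, and Pang (2018, Theorem 3; hereafter CGP) resolves this when the components of $\Xi$ are independent. Under conditions recalled in Section 2, $g$ inherits convexity, submodularity, and $L^\natural$-convexity. Their method is to relax the order $u$ to a *rule*, which chooses the $j$th delivered quantity after seeing $\Xi_j$ alone. The difficulty is to show that rules cannot outperform orders.

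We prove this from one observation. Let $a$ and $b$ be quantities that a rule delivers in two scenarios. If we order $a$ and the second scenario occurs, the quantity received lies between $a$ and $b$. It is therefore feasible, and it costs no more than the worse of the two. So it suffices to order a quantity that is nearly the cheapest of those the rule delivers.

### 1.1. Related Literature

Two lines of work are relevant: one relaxes the decision, and the other compares distributions.

Ciarallo et al. (1994) proved that base-stock policies remain optimal for a single item with random capacity. CGP introduced the relaxation to rules in order to treat several dimensions. They first solve the unconstrained problem, starting from an optimal rule and replacing each coordinate by the truncation of a global minimizer of a one-dimensional function. They reduce the constrained problem to that case by a penalty and a reflection, and then apply preservation theorems on the space of rules. Chen and Gao (2019) extend the transformation to positively dependent variables, with a proof that also begins with the existence of optimal solutions.

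The second line goes back to insurance theory. Among random quantities bounded above by a given loss and having a given mean, a truncation of the loss minimizes expected convex cost (Arrow 1963, Ohlin 1969). In inventory theory, Feng and Shanthikumar (2018) obtain convex problems by taking mean supplies as decision variables. Fatkhullin et al. (2024) study gradient methods for problems with this kind of hidden convexity. Passing to means can destroy $L^\natural$-convexity (CGP, Appendix B), so this approach does not directly give the full theorem.

### 1.2. Our Contribution

We retain CGP's relaxation and their idea of changing one coordinate at a time by a pointwise convexity comparison. The new step is to choose the order *among the values of an arbitrary feasible rule*. Its closest precedent is CGP's Remark 3, which, after the transformation is proved, recovers an optimal order from a randomly chosen value of an optimal rule. Using such a selection as the proof itself has three effects.

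1. Nothing has to be attained, so the existence of an optimal rule and of one-dimensional minimizers drops out.
2. Feasibility follows from the same betweenness that bounds the cost. Constraints and both directions of truncation are handled at once, with no reduction to an unconstrained problem.
3. For the rules arising in comparative statics, the value to select is known explicitly. This replaces the long case analysis in CGP's proof of their Theorem 4.

The full proof of the main theorem consists of Lemma 1 and Theorems 1 and 2. Its only outside tool is Tonelli's theorem. Its last step, combining two feasible points, is the standard argument for partial minimization (Topkis 1998, Murota 2003), which we write out.

Section 2 proves the transformation and preservation theorems, and Section 3 concludes. Appendix A proves the monotonicity theorem, and Appendix B compares our argument with the original.

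Throughout, $\mathbb F$ is $\mathbb R$ or $\mathbb Z$, $\mathbb F_+$ is its nonnegative part, and $\inf\emptyset=+\infty$. Monotonicity is meant weakly, $e$ is an all-ones vector, and scalar operations act on vectors componentwise. A function on $\mathbb F$ is convex if the convexity inequality holds whenever its three points lie in $\mathbb F$. For $\mathbb F=\mathbb Z$, this is discrete convexity. We fix $0\le k\le n$ and write $\diamond_j$ for the $j$th component of $\Diamond$, which is $\wedge$ for $j\le k$ and $\vee$ for $j>k$. The variables $\Xi_1,\dots,\Xi_n$ are **independent**, with closed supports $\mathcal X_j\subseteq\mathbb F$. Thus $\Xi$ has support $\mathcal X=\prod_j\mathcal X_j$.

## 2. Transformation and Preservation Properties

We first show that rules and orders have the same optimal value, and then deduce the preservation theorem.

### 2.1. Transformation

Let $f:\mathbb F^m\times\mathbb F^n\to\mathbb R\cup\{+\infty\}$ and $\mathcal A\subseteq\mathbb F^m\times\mathbb F^n\times\mathbb F^n$. Write $s=(x,z)$ for the state, and put

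$$
\mathcal A^\Xi=\{(s,\,u\Diamond(z+\xi)) : (s,u)\in\mathcal A,\ \xi\in\mathcal X\}.
$$

The following two assumptions are in force for the rest of the paper.

**Assumption 1.** *For each $x$, the function $f(x,\cdot)$ is Borel measurable, bounded below, and convex in each coordinate separately.*

**Assumption 2.** (a) *If $(s,u\Diamond(z+\xi))\in\mathcal A^\Xi$ for all $\xi\in\mathcal X$, then some $u'$ with $(s,u')\in\mathcal A$ satisfies $u'\Diamond(z+\xi)=u\Diamond(z+\xi)$ for all $\xi\in\mathcal X$.*

(b) *If $(s,w),(s,w')\in\mathcal A^\Xi$ and $w,w'$ differ in only one coordinate, then $(s,w'')\in\mathcal A^\Xi$ for every $w''\in\mathbb F^n$ between them.*

Assumption 2 is CGP's Assumption 2. In addition to componentwise convexity, CGP require $f(x,\cdot)$ to be lower semicontinuous and *coercive*, meaning that $f(x,w)\to+\infty$ as $|w|\to\infty$. These conditions imply Assumption 1. Because of the lower bound, all expectations below are defined and $g>-\infty$.

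A *rule at $s$* is a map $v(\xi)=(v_1(\xi_1),\dots,v_n(\xi_n))$, with each $v_j:\mathcal X_j\to\mathbb F$ measurable, such that for all $\xi\in\mathcal X$,

$$
v_j(\xi_j)\le z_j+\xi_j\quad(j\le k),\qquad v_j(\xi_j)\ge z_j+\xi_j\quad(j>k), \tag{2}
$$

$$
(s,v(\xi))\in\mathcal A^\Xi. \tag{3}
$$

Its cost is $J_s(v)=E[f(x,v(\Xi))]$. Every feasible order $u$ induces a rule of the same cost, namely $\xi\mapsto u\Diamond(z+\xi)$.

Given a rule $v$, define

$$
\phi_j(t)=E\big[f\big(x,v_1(\Xi_1),\dots,v_{j-1}(\Xi_{j-1}),\,t,\,v_{j+1}(\Xi_{j+1}),\dots,v_n(\Xi_n)\big)\big].
$$

This function is convex and bounded below. By independence and Tonelli's theorem, $J_s(v)=E[\phi_j(v_j(\Xi_j))]$. Changing $v_j$ does not change $\phi_j$.

**Lemma 1 (Replacement).** *Let $v$ be a rule at $s$ and let $\varepsilon\ge0$. Suppose that $a$ is a value of $v_j$ with $\phi_j(a)\le\phi_j(b)+\varepsilon$ for every value $b$ of $v_j$. Then replacing $v_j$ by $\xi_j\mapsto a\diamond_j(z_j+\xi_j)$ gives a rule at $s$ of cost at most $J_s(v)+\varepsilon$.*

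**Proof.** Fix $\xi\in\mathcal X$. Let $b=v_j(\xi_j)$ be the old value and $c=a\diamond_j(z_j+\xi_j)$ the new one. By construction, $c$ satisfies (2). Since $b$ also satisfies (2),

$$
a\wedge b\le c\le a\quad(j\le k),\qquad a\le c\le a\vee b\quad(j>k).
$$

Thus $c$ lies between $a$ and $b$. Because $\mathcal X$ is a product and $a$ is a value of $v_j$, (3) holds with either $a$ or $b$ in position $j$. By Assumption 2(b), it holds with $c$. Finally, convexity gives

$$
\phi_j(c)\le\max\{\phi_j(a),\phi_j(b)\}\le\phi_j(b)+\varepsilon ,
$$

and we take expectations. Q.E.D.

**Theorem 1 (Equivalent Transformation).** *Under Assumptions 1 and 2, for every state $s$,*

$$
g(s)=\inf\{J_s(v): v\text{ is a rule at }s\}.
$$

**Proof.** Feasible orders induce rules, so the infimum is at most $g(s)$. Conversely, take any rule $v$ and any $\varepsilon>0$. Apply Lemma 1 for $j=1,\dots,n$ in turn, each time to the current rule. A suitable $a$ exists at each step because $\phi_j$ is bounded below. The result is a rule of the form $u\Diamond(z+\cdot)$ with cost at most $J_s(v)+n\varepsilon$. By (3) and Assumption 2(a), it is induced by a feasible order. Hence $g(s)\le J_s(v)+n\varepsilon$. Q.E.D.

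**Remark 1.** CGP's Theorem 2 is the case $\mathcal A=\{(0,0)\}\times\mathcal U$. Their Theorem 1 is the further case $k=n$ and $\mathcal U=\mathbb F^n$. In that case (3) says only that $v(\xi)$ lies below some point of $\mathcal X$, which follows from (2), and Assumption 2 holds automatically.

### 2.2. Preservation of Structural Properties

For $\lambda\in\mathbb F_+$, define

$$
p_\lambda(a,b)=(a+\lambda)\wedge b,\qquad q_\lambda(a,b)=a\vee(b-\lambda).
$$

When $\mathbb F=\mathbb R$, also define $r_\theta(a,b)=\theta a+(1-\theta)b$ for $0<\theta<1$.

**Definition 1.** A function $h$ is *$L^\natural$-convex* if

$$
h(p_\lambda(y,y'))+h(q_\lambda(y,y'))\le h(y)+h(y')
$$

for all $y,y'$ and all $\lambda\in\mathbb F_+$. It is *submodular* if this holds for $\lambda=0$. A set is *$L^\natural$-convex* if it is closed under every $p_\lambda$ and $q_\lambda$, and a *lattice* if it is closed under $p_0$ and $q_0$.

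**Theorem 2 (Preservation).** *Under Assumptions 1 and 2, the function $g$ in (1) has the following properties.*

(a) *If $\mathbb F=\mathbb R$ and both $f$ and $\mathcal A^\Xi$ are convex, then $g$ is convex.*

(b) *If $f$ is submodular and $\mathcal A^\Xi$ is a lattice, then $g$ is submodular.*

(c) *If both $f$ and $\mathcal A^\Xi$ are $L^\natural$-convex, then $g$ is $L^\natural$-convex.*

**Proof.** Let $v$ and $v'$ be rules at $s$ and $s'$. Let $p$ be one of the operations $p_\lambda,q_\lambda,r_\theta$ under which $\mathcal A^\Xi$ is closed. Then $p(v,v')$ is a rule at $p(s,s')$. Indeed, its $j$th coordinate depends only on $\xi_j$, and closure under $p$ gives (3). Since $p$ is increasing and commutes with translations, for $j\le k$ we have

$$
p\big(v_j(\xi_j),v_j'(\xi_j)\big)\le p(z_j+\xi_j,\,z_j'+\xi_j)=p(z_j,z_j')+\xi_j .
$$

The inequality is reversed for $j>k$, so (2) holds.

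For (c), apply Theorem 1 and then the inequality for $f$ in each scenario:

$$
\begin{aligned}
g(p_\lambda(s,s'))+g(q_\lambda(s,s'))
&\le J_{p_\lambda(s,s')}(p_\lambda(v,v'))+J_{q_\lambda(s,s')}(q_\lambda(v,v'))\\
&\le J_s(v)+J_{s'}(v').
\end{aligned} \tag{4}
$$

For (b), the same holds with $\lambda=0$. For (a), likewise,

$$
g(r_\theta(s,s'))\le J_{r_\theta(s,s')}(r_\theta(v,v'))\le\theta J_s(v)+(1-\theta)J_{s'}(v').
$$

In each case, take the infimum over $v$ and $v'$ and use Theorem 1 again. If either state has no rule, its value is $+\infty$ and the required inequality is trivial. Q.E.D.

This proves CGP's Theorem 3 in full.

**Remark 2.** Part (a) concerns real variables in CGP as well, since their proof takes arbitrary convex combinations. Its analogue for restrictions of convex functions to the integers is false. With $m=n=k=1$, $\mathcal A=\mathbb Z^3$, $\Xi\equiv0$, and $f(x,w)=(x-2w)^2$, the values of $g(x,1)$ at $x=0,1,2$ are $0,1,0$.

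Lemma 1 also yields CGP's Theorem 4 on optimal orders. For a state with $g(s)<\infty$, let $\mathcal U^*(s)$ be the set of minimizers in (1). We exclude states of infinite value, at which every feasible order has infinite cost. Write $S\sqsubseteq T$ if $u\wedge u'\in S$ and $u\vee u'\in T$ whenever $u\in S$ and $u'\in T$.

**Theorem 3 (Monotone Optimal Orders).** *In addition to Assumptions 1 and 2, suppose that each $f(x,\cdot)$ is lower semicontinuous and coercive, that $\mathcal A$ and $\mathcal A^\Xi$ are closed sets, and that every $(x,z,u)\in\mathcal A$ satisfies*

$$
u_j\le z_j+\sup\mathcal X_j\quad(j\le k),\qquad u_j\ge z_j+\inf\mathcal X_j\quad(j>k). \tag{5}
$$

*The following hold on the states where $g$ is finite.*

(a) *If $f$ is submodular and $\mathcal A,\mathcal A^\Xi$ are lattices, then $\mathcal U^*(s)\sqsubseteq\mathcal U^*(s')$ whenever $s\le s'$. Each $\mathcal U^*(s)$ has a greatest and a least element, and both increase with $s$.*

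(b) *If $f,\mathcal A,\mathcal A^\Xi$ are $L^\natural$-convex, then also $\mathcal U^*(s+\omega e)\sqsubseteq\mathcal U^*(s)+\omega e$ for $\omega\in\mathbb F_+$. The greatest and the least element each satisfy $u(s)\le u(s+\omega e)\le u(s)+\omega e$.*

The proof is in Appendix A.

## 3. Conclusion

Under independence and Assumptions 1 and 2, ordering a suitable value of a rule is as good as following the rule, up to an arbitrarily small error. This gives the transformation and preservation theorems of CGP without any existence argument, and it shortens the proof of their monotonicity theorem. Independence is used to make the support a product and to make $\phi_j$ the same in every scenario. Our argument does not address the dependent case studied by Chen and Gao (2019).

## Appendix A. Proof of Theorem 3

Assume the hypotheses of Theorem 3. Call a rule $v$ at $s$ *optimal* if $J_s(v)=g(s)<\infty$. By Fatou's lemma, the functions $\phi_j$ of any rule are lower semicontinuous and coercive.

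**Lemma 2.** *Let $v$ be a continuous optimal rule. On the set of values of $v_j$, the function $\phi_j$ is decreasing if $j\le k$ and increasing if $j>k$.*

**Proof.** Let $j\le k$; the other case is symmetric. Suppose that $a<b$ are values of $v_j$ with $\phi_j(a)<\phi_j(b)$. The set

$$
N=\{\xi_j\in\mathcal X_j: v_j(\xi_j)>a,\ \phi_j(v_j(\xi_j))>\phi_j(a)\}
$$

is nonempty and relatively open in the support $\mathcal X_j$, so it has positive probability. Reset $v_j$ to $a$ on $N$. This preserves (2) because it lowers $v_j$, and it preserves (3) because $a$ is a value of $v_j$. The cost falls strictly below $g(s)$, contradicting Theorem 1. Q.E.D.

**Proof of Theorem 3.** *Step 1: Ordering of the optimal sets.* For (a), take $s\le s'$ and $\lambda=0$. For (b), take $s'=s+\omega e$ and $\lambda=\omega$. In both cases, the states $p_\lambda(s,s')$ and $q_\lambda(s,s')$ are $s$ and $s'$ in some order.

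Let $u\in\mathcal U^*(s)$ and $u'\in\mathcal U^*(s')$, and let $v,v'$ be their induced rules. The two ends of (4) are then equal and finite. Hence, for each $p\in\{p_\lambda,q_\lambda\}$, the continuous rule $\hat v=p(v,v')$ is optimal at $\hat s=p(s,s')$. Put $\hat u=p(u,u')$. This order is feasible at $\hat s$ because $\mathcal A$ is closed under $p$.

Each $\mathcal X_j$ contains its supremum and infimum when these are finite. So (5) provides a scenario $\eta\in\mathcal X$ in which neither order is truncated: $v(\eta)=u$ and $v'(\eta)=u'$. Thus $\hat v(\eta)=\hat u$. For $j\le k$, we have $v_j\le u_j$ and $v'_j\le u'_j$ everywhere, so $\hat u_j$ is the largest value of $\hat v_j$. Similarly, for $j>k$ it is the smallest.

By Lemma 2, we may apply Lemma 1 to the first coordinate of $\hat v$ with $a=\hat u_1$ and $\varepsilon=0$. The new rule is again continuous and optimal, and its other coordinates are unchanged. Repeating this for $j=2,\dots,n$ shows that the rule induced by $\hat u$ is optimal. Therefore

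$$
p_\lambda(u,u')\in\mathcal U^*(p_\lambda(s,s')),\qquad q_\lambda(u,u')\in\mathcal U^*(q_\lambda(s,s')).
$$

In case (a), this says $\mathcal U^*(s)\sqsubseteq\mathcal U^*(s')$. In case (b), it says that $(u+\omega e)\wedge u'\in\mathcal U^*(s+\omega e)$ and $(u+\omega e)\vee u'\in\mathcal U^*(s)+\omega e$, as required.

*Step 2: Greatest and least elements.* Take any minimizing sequence of feasible orders at $s$, and pass to a subsequence converging to some $u\in[-\infty,+\infty]^n$. We cannot have $u_j=-\infty$ with $j\le k$, or $u_j=+\infty$ with $j>k$, since coercivity and Fatou's lemma would then send the costs to $+\infty$. Thus $v=u\Diamond(z+\cdot)$ is finite and continuous. It is a rule because $\mathcal A^\Xi$ is closed, and it is optimal by lower semicontinuity, Fatou's lemma, and Theorem 1.

Suppose that $u_j=+\infty$ for some $j\le k$. By (5), the values of $v_j$ are unbounded above. The coercive function $\phi_j$ is finite at one of these values, so it cannot be decreasing on them. This contradicts Lemma 2. The case $u_j=-\infty$ with $j>k$ is symmetric. Hence $u$ is finite, and $u\in\mathcal U^*(s)$ because $\mathcal A$ is closed.

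Every minimizing sequence thus has a subsequence converging to a point of $\mathcal U^*(s)$, so this set is nonempty and compact. By Step 1 with $s'=s$, it is a lattice. The join of $n$ points that maximize the respective coordinates is its greatest element, and its least element is obtained dually. Finally, $S\sqsubseteq T$ implies $\max S\le\max T$ and $\min S\le\min T$, which gives the remaining inequalities. Q.E.D.

## Appendix B. A Comparison to the Original Proof

The table lists the steps of CGP's argument and what takes their place here.

| Step in CGP | In this paper |
|---|---|
| Existence of an optimal rule and of one-dimensional minimizers (Theorem 1) | Any rule, and a nearly cheapest value of each coordinate |
| Replacement of coordinates by truncated global minimizers (Lemma 1, Theorem 1) | Replacement by truncated values of the rule |
| Indicator penalty, reflection, and translation (Theorems 2 and 3) | No reduction; Lemma 1 treats (1) directly |
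| Three partial-minimization theorems on an infinite product space (Proposition 1, Theorem 3) | One check that $p(v,v')$ is a rule, followed by the defining inequalities |
| Separate arguments for $x$, $z$, and sensitivity, with a projection of solution sets and a case analysis (Theorem 4) | Equality in (4), then Lemmas 1 and 2 with $\varepsilon=0$ |

Avoiding minimizers also covers instances that CGP's statements allow but their reduction does not reach as written.

**Example 1.** Let $\mathbb F=\mathbb R$, $n=k=1$, $\Xi\equiv1$, $f(x,w)=w^2$, and $\mathcal A=\{(0,0)\}\times(0,1]$. Then $\mathcal A^\Xi=\mathcal A$, and the hypotheses of CGP's Theorems 2 and 3 hold. The penalized cost equals $w^2$ on $(0,1]$ and $+\infty$ elsewhere. It is not lower semicontinuous and has no minimizer, so their Theorem 1 cannot be applied to it. Our proofs of Theorems 1 and 2 apply without change.
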